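# Computational limits of approximate full-conformal multi-task regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task kernel regression with $n$ observations, $p$ tasks and a known inter-task covariance, the full-conformal region lies between two ellipsoids. After normalization, their radii are within $2\tau$ of a residual quantile $Q$, where $\tau=1/(2\lambda(n+1))$ and $\lambda$ is the regularization parameter. This is the basis of the StableCP approximation. We study how much of the gap can be closed in polynomial time when the loss is a sum of convex Lipschitz costs over the tasks. Our lower bounds are worst-case, use the absolute loss and let $p$ grow. (i) Unless P = NP, no efficiently computed enclosing ellipsoid always saves a fixed fraction of the excess volume of StableCP. (ii) For ill-conditioned covariances, it is NP-hard to find the volume radius of the full-conformal region within $\tau/5$. (iii) For a bounded condition number and $p\ge (Q/\tau)^2$, one random refit finds it within $O(\tau^{4/3}Q^{-1/3})$, and improving this order is NP-hard.

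## 1. Introduction

Multi-task regression predicts $p$ related outputs with one vector-valued function, often chosen in a reproducing kernel Hilbert space (RKHS; Micchelli and Pontil, 2005). Full-conformal prediction (Vovk et al., 2005) turns this predictor into the **FullCP** region, which covers the next output with a prescribed probability when the data are exchangeable. One refit decides whether a given output belongs to the region. The difficulty is to describe the region as a whole, by enclosing it in a simple set or by reporting its volume.

Johnstone and Ndiaye (2022) locate boundary points of the region along finitely many directions. Bhattacharyya et al. (2026) correct cheap approximations so that their miscoverage is at most twice the nominal one. Neither approach guarantees an enclosure. For a single task, enclosures were derived from algorithmic stability by Ndiaye (2022) and by Lee and Zhang (2025). Razafindrakoto et al. (2026a) assess an enclosure by its excess volume, called its *thickness*, and reduce it with influence functions under smoothness assumptions.

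The closest work is Razafindrakoto et al. (2026b), cited below as RCL. It builds a multi-task enclosure, the **StableCP** ellipsoid, and bounds its thickness at the rate $1/(\lambda n)$ for convex Lipschitz losses. Since StableCP uses a single fit, one may hope to do much better with more computation. We are not aware of an earlier lower bound for this problem that covers all efficient algorithms.

Our contribution is threefold. Write $t=\tau/Q$ for the relative size of the stability correction.

1. **Enclosing ellipsoids cannot be improved.** Unless P = NP, every polynomial-time enclosing ellipsoid has at least $1-\epsilon$ times the thickness of StableCP on some data sets where the FullCP region is almost a ball (Theorem 4).
2. **Other shapes do not improve the rate in general.** For the separable kernel used in RCL, with an ill-conditioned covariance, it is NP-hard to determine the volume of the FullCP region within a factor $e^{cpt}$, for some constant $c>0$. StableCP determines it within $e^{O(pt)}$ (Theorem 5).
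3. **For well-conditioned covariances, the right exponent is $4/3$.** For coordinatewise losses and $p\ge t^{-2}$, one random refit determines the volume within $e^{O(pt^{4/3})}$ (Theorem 7). Achieving $e^{cpt^{4/3}}$ is NP-hard for some $c>0$ (Theorem 8).

The lower bounds concern worst-case data, the absolute loss and a growing number of tasks. Theorems 4 and 8 use general matrix-valued kernels, as the theory of RCL allows. We make no optimality claim for smooth losses or for an estimated covariance.

The reductions start from the link between two-prover games and maximization over polytopes, due to Bellare and Rogaway (1995) and Feige and Lovász (1992), and developed for norms by Brieden (2002). The upper bound uses the coupling method of Marton (1986). What we add is the transfer to conformal regions and the pair of bounds that identifies the exponent $4/3$.

Section 2 sets up the problem. Section 3 encodes a Boolean formula in a data set and treats enclosing ellipsoids. Sections 4 and 5 treat ill-conditioned and well-conditioned covariances. The longer proofs are in the appendices.

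## 2. Statistical framework

This section defines the predictor, the conformal regions and the computational model.

### 2.1 Multi-task predictor

We observe $(X_i,Y_i)_{i\le n}$, with $Y_i\in\mathbb R^p$, and a test input $X_{n+1}$. Let $\mathcal H$ be the RKHS of a matrix-valued kernel $K$, and let $\Gamma\succ0$ be the inter-task covariance. Write $\langle u,v\rangle_\Gamma=u^T\Gamma^{-1}v$, with norm $\|\cdot\|_\Gamma$. Two assumptions are in force throughout.

**Assumption (CwL).** The loss is $\ell(y,u)=p^{-1/2}\sum_{l=1}^p\varphi(y_l,u_l)$. The cost $\varphi$ is continuous and non-negative, and it is convex and 1-Lipschitz in its second argument.

This is the family of losses proposed in RCL, with Lipschitz constant one. The *absolute loss* is the case $\varphi(a,b)=|a-b|$.

**Assumption (BdK).** $K(X_i,X_i)\preceq\Gamma\preceq I_p$ for all $i\le n+1$.

This is a normalization. It gives $\|f(X_i)\|\le\|f(X_i)\|_\Gamma\le\|f\|_{\mathcal H}$.

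Let $\tau=1/(2\lambda(n+1))$. For $y\in\mathbb R^p$, the refitted predictor $\hat f_y$ minimizes

$$\sum_{i=1}^n\ell(Y_i,f(X_i))+\ell(y,f(X_{n+1}))+\frac{1}{2\tau}\|f\|_{\mathcal H}^2 .$$

The predictor $\hat f$ minimizes the same criterion without the term in $y$. In RCL these are written $\hat f_{\lambda;D^y}$ and $\hat f_{\lambda^+;D}$. We use the stability argument of Bousquet and Elisseeff (2002) in the following form.

**Lemma 1 (Perturbation).** *Let $\Phi,\Phi'$ be continuous and $(1/\tau)$-strongly convex on a closed convex subset of a Hilbert space. If $\Phi-\Phi'$ is $L$-Lipschitz on this set, their minimizers over it are within $\tau L$ of each other.*

*Proof.* Strong convexity gives

$$\Phi(w)\ge\min\Phi+\frac1{2\tau}\|w-\arg\min\Phi\|^2. \tag{1}$$

Apply (1) to each function at the minimizer of the other, and add. ∎

In particular, $\|\hat f_y-\hat f\|_{\mathcal H}\le\tau$.

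### 2.2 Conformal regions

Fix a rational $\alpha\in(0,1/2)$ and assume $n_\alpha:=\lfloor\alpha(n+1)\rfloor\ge1$. Let $q(y)$ be the $n_\alpha$-th largest of the scores $\|Y_i-\hat f_y(X_i)\|_\Gamma$, $i\le n$. Define $Q$ in the same way from $\hat f$, assume $Q>0$, and put $t=\tau/Q$. The FullCP region is

$$\widehat C=\{y\in\mathbb R^p:\|y-\hat f_y(X_{n+1})\|_\Gamma\le q(y)\}.$$

Let $\hat m=\hat f(X_{n+1})$ and $\mathcal E(r)=\{y:\|y-\hat m\|_\Gamma\le r\}$. Refitting moves every score by at most $\tau$, which yields the sandwich of RCL:

$$\mathcal E(Q-2\tau)\subseteq\widehat C\subseteq\mathcal E(Q+2\tau). \tag{2}$$

StableCP uses the pointwise corrections

$$\tau_i=\tau\,\|\Gamma^{-1/2}K(X_i,X_i)\Gamma^{-1/2}\|_{\rm op}^{1/2}\,\|K(X_{n+1},X_{n+1})\|_{\rm op}^{1/2}\le\tau .$$

Its region is $\widetilde C^{\rm st}=\mathcal E(Q^{\rm up}+\tau_{n+1})\supseteq\widehat C$, where $Q^{\rm up}$ is the $n_\alpha$-th largest of the numbers $\|Y_i-\hat f(X_i)\|_\Gamma+\tau_i$.

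Let $\mathcal V$ be Lebesgue measure. The thickness of a set $\widetilde C\supseteq\widehat C$ is $\mathrm{THK}(\widetilde C)=\mathcal V(\widetilde C\setminus\widehat C)$. The *volume radius* of a set $A$ is $\mathrm{vr}(A)=(\mathcal V(A)/\mathcal V(\mathcal E(1)))^{1/p}$. By (2),

$$|\mathrm{vr}(\widehat C)-Q|\le2\tau,\qquad \mathrm{THK}(\widetilde C^{\rm st})\le4\tau p\,(Q+2\tau)^{p-1}\,\mathcal V(\mathcal E(1)). \tag{3}$$

The second inequality is the deterministic thickness bound of RCL.

### 2.3 Computational model

An *instance* lists $\lambda$, $\Gamma$, the training outputs and the blocks $K(X_i,X_j)$, $i,j\le n+1$, all rational. An algorithm may use the whole instance in any way, and its running time is measured in the length of the instance.

For the absolute loss, multiplying $\tau$ and all outputs by the same factor multiplies the fits, $Q$ and $\widehat C$ by that factor. Hard instances can therefore be built with $\tau=1$ and then rescaled to any $\lambda$, without changing $t$.

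## 3. Enclosing ellipsoids

Section 3.1 presents the ingredients of the reductions. Section 3.2 applies them to ellipsoids.

### 3.1 Reduction scheme

A *lifted polytope* is a set $B\Xi$, where $\Xi=\{\xi\in\mathbb R^d:\langle a_j,\xi\rangle\le1,\ j\le m\}$ and the matrix $B$ and vectors $a_j$ are rational. It has *size* at most $S$ if the integer $S$ bounds $m$, the dimensions and norm of $B$, and the norms of the $a_j$ and of all points of $\Xi$. Any bounded system of linear inequalities that holds strictly at the origin can be put in this form.

The first ingredient is a polytope that is either small or reaches a well-spread family of corners of the cube.

**Lemma 2.** *For every rational $\epsilon_0\in(0,1)$, a polynomial-time algorithm maps each 3-CNF formula to a lifted polytope $P\subseteq[-1,1]^N$ of polynomial size, with $N$ a perfect square, such that:*

- *if the formula is satisfiable, some random vector $g$ with values in $P\cap\{\pm1\}^N$ has $\mathbb Eg=0$ and $\mathbb Egg^T=I_N$;*
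- *otherwise, $\|\zeta\|\le\epsilon_0\sqrt N$ for all $\zeta\in P$.*

The second ingredient is a data set that confines all refits to a given polytope and lets one coordinate of the polytope control the quantile.

**Lemma 3.** *Take the absolute loss, $\Gamma=I_p$ and $\tau=1$. Let $\mathcal P\subseteq\mathbb R^p\times[-1,1]$ be a lifted polytope of size at most $S$, and let $\eta\in(0,1]$ be rational. There is $n_0=\mathrm{poly}(S,1/\eta)$ with the following property. For every even $n\ge n_0$ and rational $Q\ge1$, one can build in polynomial time an instance with $n$ observations, $\hat f=0$ and quantile $Q$, such that for all $y$,*

$$\hat f_y(X_{n+1})=u_y,\qquad q(y)=Q+|s_y|.$$

*Here $(u_y,s_y)$ belongs to $\mathcal P$ and is within $\eta$ of the minimizer over $\mathcal P$ of*

$$\Psi_y(u,s)=\tfrac12\|u\|^2+\tfrac12s^2+\ell(y,u).$$

*If $\mathcal P\subseteq\mathbb R^p\times\{0\}$, then also $\widetilde C^{\rm st}\subseteq\mathcal E(Q+1)$.*

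Both lemmas are proved in Appendix A.

### 3.2 Optimality of StableCP

These lemmas produce data sets on which an efficient algorithm cannot rule out that $\widehat C$ nearly reaches the boundary of StableCP in many directions.

**Theorem 4.** *Fix a rational $\lambda>0$ and $\epsilon\in(0,1)$. Consider instances with this $\lambda$, the absolute loss, $\Gamma=I_p$ and $Q=1$. Suppose that a deterministic polynomial-time algorithm returns, on each of them, an ellipsoid $\widetilde C\supseteq\widehat C$ with arbitrary rational centre and matrix. Unless P = NP, there are infinitely many instances on which*

$$\mathrm{THK}(\widetilde C)\ge(1-\epsilon)\max\Big\{\mathrm{THK}(\widetilde C^{\rm st}),\ \frac{p\,\mathcal V(\widehat C)}{2\lambda(n+1)}\Big\},$$

*although some ball containing $\widehat C$ has thickness at most $\epsilon\,\mathrm{THK}(\widetilde C)$.*

Appendix A.4 contains the proof. Among ellipsoids, neither the rate nor the constant of StableCP can thus be improved in the worst case. The last clause shows that the obstruction is computational, since a much thinner ellipsoid exists on the same data. The sharp constant is obtained on instances where $\tau_i=0$ for most training points.

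## 4. Ill-conditioned inter-task covariance

We now allow enclosures of any shape. Since $\widehat C$ encloses itself, some notion of an explicit answer is needed, and we ask only that the volume be reported. The following theorem shows that this is already hard for the separable kernel $K=k\Gamma$ of RCL.

**Theorem 5.** *Let $k$ be any scalar kernel and $x$ an input with $k(x,x)=1$. Fix $\epsilon\in(0,1/4)$ and $t_0>0$. Consider instances with the absolute loss, $K=k\Gamma$, all inputs equal to $x$, and $t\le t_0$. It is NP-hard to distinguish*

$$\mathrm{vr}(\widehat C)\le Q+\epsilon\tau\qquad\text{from}\qquad\mathrm{vr}(\widehat C)\ge Q+\big(\tfrac12-\epsilon\big)\tau .$$

*The reduction takes time polynomial in the length of the formula and in $1/t_0$.*

Appendix B contains the proof. For small $\epsilon$ and $t_0$, it follows that estimating $\mathrm{vr}(\widehat C)$ within $\tau/5$ is NP-hard, whereas (3) achieves $2\tau$. Likewise, unless P = NP, a polynomial-time procedure that returns an enclosure together with its volume has $\mathcal V(\widetilde C)\ge e^{pt/3}\mathcal V(\widehat C)$ on some instances. By (2), StableCP never exceeds the factor $e^{5pt}$ when $t\le1/4$.

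The covariance in the proof is close to a projector whose rank is small compared with $p$. A few whitened coordinates then decide almost all residual signs, and through them the radius in every direction. This rank grows with the formula, so the theorem does not cover a fixed polynomial decay of the spectrum relative to its largest eigenvalue.

## 5. Well-conditioned inter-task covariance

Let $\kappa$ be the condition number of $\Gamma$. Section 5.1 improves on (3) when $\kappa t$ is small and $p$ is large. Section 5.2 shows that the new order is optimal for bounded $\kappa$.

### 5.1 Upper bound from one random refit

We refit once at a simulated output, and correct the resulting quantile by the radial displacement of the prediction.

**Definition 6.** Let

$$F(y)=q(y)+\frac{\langle y-\hat m,\ \hat f_y(X_{n+1})-\hat m\rangle_\Gamma}{\max(Q,\|y-\hat m\|_\Gamma)} .$$

Draw $Y^*\sim\mathcal N(\hat m,Q^2\Gamma/p)$ and set $\widehat R=F(Y^*)$.

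**Theorem 7.** *There is a universal constant $c_0$ such that the following holds for every data set, under (CwL) and (BdK). For $\delta\in(0,1)$, let*

$$\rho=c_0\Big(\tau\,(\kappa t)^{1/3}+Q\,\frac{\log(2p/\delta)}p\Big).$$

*With probability at least $1-\delta$ over $Y^*$, we have $|\widehat R-\mathrm{vr}(\widehat C)|\le\rho$ and*

$$\mathcal V\big(\widehat C\setminus\mathcal E(\widehat R+\rho)\big)+\mathcal V\big(\mathcal E(\widehat R-\rho)\setminus\widehat C\big)\le\delta\,\mathcal V(\widehat C).$$

Appendix C.2 contains the proof. For fixed $\kappa$, $Q$ and $\delta$, and $p\ge t^{-2}$, the accuracy is $O((\lambda n)^{-4/3})$, against $O((\lambda n)^{-1})$ in (3). No smoothness of the loss is needed.

The ellipsoid $\mathcal E(\widehat R+\rho)$ may miss a fraction $\delta$ of the volume of $\widehat C$, so there is no conflict with Theorem 4. It describes the size and location of the FullCP region, but it does not inherit its coverage guarantee.

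### 5.2 Matching lower bound

The following heuristic explains the exponent. Changing a fraction $h$ of the coordinates of $y$ can move the quantile by about $\tau\sqrt h$, which multiplies the volume by about $e^{pt\sqrt h}$. Outputs that are this far from typical ones fill a fraction of about $e^{-ph^2}$ of the volume. The two effects balance at $h=t^{2/3}$. The next theorem shows that this situation occurs and is hard to detect.

**Theorem 8.** *There is $t_1>0$ such that the following holds for every rational $t\in(0,t_1]$. Consider instances with the absolute loss, $\Gamma=I_p$, $\tau/Q=t$ and $p\ge t^{-2}$. Given such an instance and a rational $r$, it is NP-hard to distinguish*

$$\mathrm{vr}(\widehat C)\le r\qquad\text{from}\qquad\mathrm{vr}(\widehat C)\ge r+\frac{\tau\,t^{1/3}}{20}.$$

*The reduction takes time polynomial in the length of the formula, in $1/t$ and in the bit length of $t$.*

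Appendix C.3 contains the proof. Unless NP ⊆ BPP, no randomized polynomial-time algorithm therefore improves on the worst-case accuracy of Definition 6 by more than a constant factor, for bounded $\kappa$ and $p\ge t^{-2}$. We do not claim that the dependence on $\kappa$ in Theorem 7 is optimal.

## Appendix A. Concerning enclosing ellipsoids

### A.1 Preliminary property

The hard data sets consist of pairs of observations and rely on the identity

$$|a-x|+|b-x|=(b-a)+2\,\mathrm{dist}(x,[a,b])\qquad(a\le b). \tag{4}$$

The next lemma is an exact-penalty argument.

**Lemma 9.** *Let $\tau=1$ and $W=\{f\in\mathcal H:\psi(f)\le1\}$, where $\psi$ is a maximum of finitely many continuous linear forms. Let the data consist of $n_w$ "wall" observations and $n_a$ "anchor" pairs $(X^a,Y^a),(X^a,-Y^a)$, with $n_w<n_\alpha\le n_a$. Assume that:*

- *the total wall loss and the total anchor loss each attain their minimum at every point of $W$;*
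- *at every $f$, the total wall loss exceeds its minimum by at least $\psi(f)-1$.*

*Then $\hat f=0$ and $Q=\|Y^a\|_\Gamma$. Moreover, $\hat f_y$ minimizes $\Phi(f)=\frac12\|f\|_{\mathcal H}^2+\ell(y,f(X_{n+1}))$ over $W$, and*

$$q(y)=\max_\pm\|Y^a\pm\hat f_y(X^a)\|_\Gamma .$$

*Proof.* The training loss and the penalty are both minimal at $0$, so $\hat f=0$. Since the loss is 1-Lipschitz, $\Phi(0)-\inf\Phi\le1/2$. If $\psi=\psi(f)>1$, then $f/\psi\in W$, and convexity gives

$$\Phi(f/\psi)\le\Phi(f)+(1-1/\psi)(\Phi(0)-\Phi(f))\le\Phi(f)+(\psi-1)/2 .$$

Replacing $f$ by $f/\psi$ lowers the training loss by at least $\psi-1$, so $f$ is not optimal. Hence $\hat f_y\in W$, where the training loss is constant.

Finally, at most $n_w<n_\alpha$ scores exceed the larger of the two anchor scores, and at least $n_a\ge n_\alpha$ scores equal it. ∎

For even $n_w\ge2$, the condition $n_w<n_\alpha\le n_a$ holds for every even $n$ above a constant multiple of $n_w$, because $\alpha<1/2$.

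### A.2 Proof of Lemma 2

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there are an integer $M$ and a polynomial-time reduction with the following properties. It maps a formula to a bipartite graph $(I,J,E)$, in which all vertices of $I$ have the same positive degree, and to maps $\pi_{ij}:[M]\to[M]$ for $ij\in E$. Labels $b_i,a_j\in[M]$ satisfy the edge $ij$ when $\pi_{ij}(a_j)=b_i$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, no labelling satisfies more than a fraction $\delta$ of them.

Take $\delta=\epsilon_0^2/8$. Using $|I|$ disjoint copies of the graph, we may assume that $|I|$ is a perfect square.

Choose a power $r$ of $4$ and $r\times r$ Hadamard matrices $H_1,\dots,H_M$ such that, for $b\ne b'$, the entries of $H_b^TH_{b'}$ are at most $\delta r$ in absolute value. Such matrices exist: multiply the rows of a fixed Hadamard matrix by independent random signs. By Hoeffding's inequality, the failure probability is at most $2M^2r^2e^{-\delta^2r/2}$, which is below one for large $r$. The matrices depend only on $\epsilon_0$.

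The variables are $\mu_j\in\mathbb R^M$ for $j\in J$, and $\xi_{ib}\in\mathbb R^r$ for $i\in I$ and $b\in[M]$. Put $\zeta_i=\sum_bH_b\xi_{ib}$, and impose

$$\|\mu_j\|_1\le1,\qquad\|\zeta_i\|_\infty\le1,\qquad\|\xi_{ib}\|_1\le\frac\delta M+\sum_{a:\,\pi_{ij}(a)=b}\mu_{ja}\quad(ij\in E,\ b\in[M]).$$

Each constraint is a constant number of linear inequalities with constant positive slack at the origin. All variables are bounded by $2$. So the set $P$ of feasible vectors $\zeta=(\zeta_i)_{i\in I}$ is a lifted polytope of polynomial size, with $N=r|I|$.

*Satisfiable case.* Given a perfect labelling, take $\mu_j=e_{a_j}$. Draw the vectors $\xi_{ib_i}$ independently and uniformly from $\{\pm e_1,\dots,\pm e_r\}$, and set the other $\xi_{ib}$ to zero. Then $\zeta_i$ is a random signed column of $H_{b_i}$. Hence $\zeta\in\{\pm1\}^N$ is centred, with identity covariance.

*Unsatisfiable case.* Given a feasible point, let $\nu_{ib}=(\|\xi_{ib}\|_1-\delta/M)_+$, so that $\sum_b\nu_{ib}\le1$. Draw all labels independently, with $\mathbb P(b_i=b)\ge\nu_{ib}$ and $\mathbb P(a_j=a)\ge|\mu_{ja}|$. The edge $ij$ is satisfied with probability at least $\sum_b\nu_{ib}^2$. By regularity, this quantity has average at most $\delta$ over $i$. Moreover,

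$$\frac{\|\zeta_i\|^2}r\le\sum_b\|\xi_{ib}\|_1^2+\delta\Big(\sum_b\|\xi_{ib}\|_1\Big)^2\le2\sum_b\nu_{ib}^2+6\delta .$$

Averaging over $i$ gives $\|\zeta\|^2\le8\delta N=\epsilon_0^2N$. ∎

### A.3 Proof of Lemma 3

Write $\mathcal P=B\Xi$ and $B\xi=(u(\xi),s(\xi))$. Let $G=B^TB+(\eta/S)^2I_d$. Inputs are $p\times d$ matrices, with $K(X,X')=XG^{-1}X'^T$. The predictors are then $f(X)=X\xi$, with $\|f\|_{\mathcal H}^2=\xi^TG\xi$. Set $\beta=\eta/S^2$ and use the following data.

- The test input is the map $\xi\mapsto u(\xi)$.
- The anchors have input $\xi\mapsto s(\xi)e_1$ and outputs $\pm Qe_1$.
- For each $j\le m$, a pair of walls has input $\xi\mapsto\beta\langle a_j,\xi\rangle e_1$ and outputs $\beta e_1$ and $-e_1$. This pair is repeated $\lceil p/\beta\rceil$ times.

Every input satisfies $\|X\xi\|^2\le\xi^TG\xi$, which is (BdK).

On $\Xi$ we have $|s(\xi)|\le Q$ and $-1\le\beta\langle a_j,\xi\rangle\le\beta$. By (4), Lemma 9 applies with $\psi=\max_j\langle a_j,\cdot\rangle$. It gives $q(y)=Q+|s(\xi_y)|$, where $\xi_y$ minimizes $\Psi_y(B\xi)+\eta^2\|\xi\|^2/(2S^2)$ over $\Xi$. Thus $\Psi_y(B\xi_y)\le\min_{\mathcal P}\Psi_y+\eta^2/2$, and (1) bounds the distance from $B\xi_y$ to the minimizer by $\eta$.

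If $\mathcal P\subseteq\mathbb R^p\times\{0\}$, the anchor input is zero. The anchors then have $\tau_i=0$, and the count in Lemma 9 gives $Q^{\rm up}=Q$. ∎

### A.4 Proof of Theorem 4

Take $P$ from Lemma 2, with $\epsilon_0$ small. Apply Lemma 3 with $p=N$, $\mathcal P=(P/\sqrt p)\times\{0\}$, $\eta=\epsilon_0$ and $Q=2\lambda(n+1)$. Choose $n$ polynomially large, so that $Q\ge p/\epsilon_0$. Dividing the outputs by $Q$ gives an instance with the prescribed $\lambda$ and quantile one. This does not change ratios of volumes, so we argue before rescaling. Note that $q\equiv Q$.

*Satisfiable case.* Let $R=Q+1-\epsilon_0$ and $y=Rg/\sqrt p$, with $g$ as in Lemma 2. On $\mathcal P$, the loss $\ell(y,u)$ equals $-\langle g,u\rangle/\sqrt p$ up to a constant. So $\Psi_y$ is minimal at $(g/\sqrt p,0)$. Hence $\|y-u_y\|\le Q$, and $y\in\widehat C$.

Suppose that $\widetilde C=\{y:(y-c)^TA(y-c)\le1\}$ contains $\widehat C$. Taking expectations over $g$ gives $R^2\,\mathrm{tr}(A)/p\le1$. By the arithmetic-geometric mean inequality, $\mathrm{vr}(\widetilde C)=(\det A)^{-1/(2p)}\ge R$.

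*Unsatisfiable case.* Here $\|u_y\|\le\epsilon_0$ for all $y$, so

$$\mathcal E(Q-\epsilon_0)\subseteq\widehat C\subseteq\mathcal E(Q+\epsilon_0).$$

*Conclusion.* The inequality $\det A\le R^{-2p}$ can be tested in polynomial time. Unless P = NP, it must therefore also hold on infinitely many instances of the second kind. On these, in units of $\mathcal V(\mathcal E(1))$, the mean value theorem gives

$$\begin{aligned}\mathrm{THK}(\widetilde C)&\ge(1-2\epsilon_0)\,pQ^{p-1},\\ \mathrm{THK}(\widetilde C^{\rm st})&\le(1+\epsilon_0)\,p(Q+1)^{p-1},\\ \mathrm{THK}(\mathcal E(Q+\epsilon_0))&\le2\epsilon_0\,p(Q+1)^{p-1}.\end{aligned}$$

In the same units, $\mathcal V(\widehat C)\le(Q+1)^p\le e^{\epsilon_0}Q^p$. All claims follow when $\epsilon_0$ is small enough. ∎

## Appendix B. Concerning the ill-conditioned case

We prove Theorem 5 with $\tau=1$. Since all inputs equal $x$, a fit is described by $u=f(x)$, and its RKHS norm is $\|u\|_\Gamma$. Write $u_y=\hat f_y(x)$.

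### B.1 Construction of the instance

Choose a rational $\epsilon_0>0$ with $35\sqrt{\epsilon_0}\le\epsilon$, and take $P$ from Lemma 2. Add one variable $s$ to form the lifted polytope

$$\{(\zeta,s):\ \zeta\in P,\ |s|\le1,\ \|\zeta\|_\infty\le s+\epsilon_0\}.$$

Let $\Xi=\{\xi:\langle a_j,\xi\rangle\le1,\ j\le m\}$ be its lift and $S$ its size. Write $\zeta(\xi)$ and $s(\xi)$ for the image of $\xi$, and $\xi^*$ for the basis vector of the variable $s$. Set $\beta=\epsilon_0/S^3$ and $T=\lceil\max(1/\epsilon_0,1/t_0)\rceil$.

There are $p=NL+m+2$ tasks. Here $L$ is a perfect square, polynomially large, such that

$$\frac{m+2}p\le\epsilon_0^2,\qquad\frac{(2T+3)(S+1)\log((2T+3)p)}p\le\epsilon_0. \tag{5}$$

Let $\sigma=\min\{\epsilon_0\beta/5,\ 1/((2T+3)p)\}$. The table defines a linear map $A$, a box $\mathcal B$ and a vector $o$ in $\mathbb R^p$.

| Tasks | Coordinate of $A\xi$ | Side of $\mathcal B$ | Coordinate of $o$ |
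|---|---|---|---|
| main ($L$ for each $i\le N$) | $\zeta_i(\xi)/\sqrt{NL}$ | $[-1,1]/\sqrt{NL}$ | $1/\sqrt{NL}$ |
| lever (one, with basis vector $e_*$) | $s(\xi)$ | $[-1,1]$ | $0$ |
| constraint ($j\le m$) | $\beta\langle a_j,\xi\rangle$ | $[-\beta S^2,\beta]$ | $\pm\beta S^2$ |
| lock (one) | $0$ | $[-\sigma,\sigma]$ | $1$ |

The sign in the last column is that of $\langle a_j,\xi^*\rangle$, and is arbitrary if this number is zero. We have $A\Xi\subseteq\mathcal B$, $\|o\|\le2$ and $\|A\xi^*-e_*\|\le\epsilon_0$. The constraint coordinates of any point of $\mathcal B$ form a vector of norm at most $\epsilon_0$.

Let $U=\mathrm{range}(A)+\mathbb Ro$, let $\Pi$ be the orthogonal projector onto $U$, and set

$$\Gamma=\Pi+\sigma^2(I_p-\Pi).$$

The wall outputs are the lowest and highest corners of $\mathcal B$, each repeated $\lceil p/\sigma\rceil$ times. The anchor outputs are $\pm Y^a$, where $Y^a=TA\xi^*+o\in U$.

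The box contains $[-\sigma,\sigma]^p$, and $|u_l|\le|Y^a_l|$ for all $u\in\mathcal B$ and all $l$. By (4), Lemma 9 applies to the gauge of $\mathcal B$, once there are enough anchors. Thus $u_y$ minimizes $\frac12\|u\|_\Gamma^2+\ell(y,u)$ over $\mathcal B$, and $Q=\|Y^a\|\in[T,2T+2]$. In particular, $t\le t_0$. Since $\|Y^a/T-e_*\|\le3\epsilon_0$, we also have

$$\|Y^a/Q-e_*\|\le6\epsilon_0. \tag{6}$$

Finally, every $u\in\mathcal B$ with $\|u\|_\Gamma\le1$ satisfies

$$\|u-A\xi\|\le\epsilon_0\quad\text{for some }\xi\in(1+\epsilon_0)\Xi. \tag{7}$$

Indeed, $u$ is within $\sigma$ of a point $A\xi+\theta o$ of $U$. The lock task gives $|\theta|\le2\sigma$, so $\|u-A\xi\|\le5\sigma\le\epsilon_0\beta$. The constraint tasks then give $\langle a_j,\xi\rangle\le1+\epsilon_0$.

### B.2 Proof of Theorem 5

*Unsatisfiable case.* By (7), the main coordinates of $u_y$ form a vector of norm at most $3\epsilon_0$. By (5), the other tasks contribute at most $\epsilon_0$ to $p^{-1/2}\|u_y\|_1$. Inequality (1), evaluated at the origin, gives

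$$\|u_y\|_\Gamma^2\le\ell(y,0)-\ell(y,u_y)\le p^{-1/2}\|u_y\|_1\le4\epsilon_0 .$$

Hence $\widehat C\subseteq\mathcal E(Q+4\sqrt{\epsilon_0})$.

*Satisfiable case.* Take $g\in P\cap\{\pm1\}^N$, and let $\bar g$ be the unit vector with main coordinates $g_i/\sqrt{NL}$ and zeros elsewhere. The point $(g/2,1/2)$ has a lift in $\Xi$. Its image $v$ under $A$ lies in $\mathcal B\cap U$, and agrees with $(\bar g+e_*)/2$ outside the constraint tasks. In particular, $\|v\|\le1$.

Let $R=Q+\frac12-34\sqrt{\epsilon_0}\in[Q,Q+1]$. We show that $\widehat C$ contains every point

$$y=6v+y_1+y_2,\qquad y_1\in U,\ \|y_1\|\le p^{-1/2},\qquad y_2\perp U,\ \|y_2\|_\Gamma\le R. \tag{8}$$

Since $\|y_2\|\le\sigma R\le p^{-1/2}$, each main coordinate of $y$ has the sign of $\bar g$ and modulus at least $1/\sqrt{NL}$. On $\mathcal B$, the main tasks therefore contribute $-\sqrt{NL/p}\,\langle\bar g,u\rangle$ to $\ell(y,u)$, up to a constant. By (5), $\ell(y,\cdot)+\langle\bar g,\cdot\rangle$ is $2\epsilon_0$-Lipschitz on $\mathcal B$.

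Let $\bar u$ minimize $\Phi(u)=\frac12\|u\|_\Gamma^2-\langle\bar g,u\rangle$ over $\mathcal B$. Lemma 1 gives $\|u_y-\bar u\|_\Gamma\le2\epsilon_0$ and $\|\bar u\|_\Gamma\le1$.

Put $a=\langle\bar g,\bar u\rangle$ and $a'=\langle e_*,\bar u\rangle$. By (7) and the constraint $\|\zeta\|_\infty\le s+\epsilon_0$, we have $a\le a'+4\epsilon_0$. Using $z^2/2\ge z/2-1/8$ twice,

$$\Phi(\bar u)\ge\tfrac12a^2+\tfrac12a'^2-a\ge-\tfrac14-2\epsilon_0 .$$

On the other hand, $\Phi(v)\le-\frac14+\epsilon_0$. By (1), $\|v-\bar u\|_\Gamma^2\le6\epsilon_0$, and so $\|u_y-v\|_\Gamma\le5\sqrt{\epsilon_0}$. Together with (6), this yields

$$q(y)\ge\|Y^a+v\|-5\sqrt{\epsilon_0}\ge Q+\tfrac12-11\sqrt{\epsilon_0},$$

$$\|y-u_y\|_\Gamma\le\sqrt{36+R^2}+5\sqrt{\epsilon_0}\le R+23\sqrt{\epsilon_0}.$$

Thus $y\in\widehat C$.

After whitening by $\Gamma^{-1/2}$, the set (8) contains an ellipsoid with $\dim U\le S+1$ semi-axes equal to $p^{-1/2}$ and all others equal to $R$. By (5),

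$$\mathrm{vr}(\widehat C)\ge R\,(R\sqrt p)^{-(S+1)/p}\ge R-\epsilon_0\ge Q+\tfrac12-\epsilon .\qquad∎$$

## Appendix C. Concerning the well-conditioned case

### C.1 Preliminary property

Below, $c$ denotes a universal constant that may change from line to line. We use two classical facts. The first is the variational formula

$$\log\mathbb E_\gamma e^{\phi}=\sup_\nu\{\mathbb E_\nu\phi-\mathrm{KL}(\nu|\gamma)\}. \tag{9}$$

The second is the inequality of Talagrand (1996): any law $\nu$ on $\mathbb R^p$ can be coupled with $\gamma=\mathcal N(0,I_p)$ so that $\mathbb E\|\xi-\xi'\|^2\le2\,\mathrm{KL}(\nu|\gamma)$.

Let $D(y,y')=\#\{l:y_l\ne y'_l\}+\|y-y'\|^2$.

**Lemma 10.** *Let $\gamma=\mathcal N(0,\Sigma)$, with $I_p\preceq\Sigma\preceq\kappa I_p$. Let $F$ be bounded and measurable, with $|F(y)-F(y')|\le L\sqrt{D(y,y')/p}$ for all $y,y'$. If $\mathrm{KL}(\nu|\gamma)=pH<\infty$, then*

$$|\mathbb E_\nu F-\mathbb E_\gamma F|\le cL\,\omega(\kappa H),\qquad\text{where }\omega(H)=H^{1/4}+H^{1/2}.$$

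*Proof.* *One coordinate.* This step is the weighted Pinsker inequality of Bolley and Villani (2005). Let $\gamma=\mathcal N(0,1)$ and $\mathrm{KL}(\nu|\gamma)=H$. Under a maximal coupling of $\nu$ and $\gamma$,

$$\mathbb ED\le\int(\tfrac12+2z^2)\,d|\nu-\gamma|(z)=\mathbb E_\nu\phi-\mathbb E_\gamma\phi$$

for some $\phi$ with $|\phi(z)|\le\frac12+2z^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives $\log\mathbb E_\gamma e^{\theta(\phi-\mathbb E_\gamma\phi)}\le c\theta^2$ for $0<\theta\le1/8$. By (9), $\mathbb ED\le H/\theta+c\theta$. Optimizing over $\theta$ gives $\mathbb ED\le c(\sqrt H+H)$.

*Identity covariance.* Following Marton (1986), couple the coordinates in order. At each step, apply the bound above to the conditional law under $\nu$ given the previous coordinates. The chain rule for KL and Jensen's inequality give $\mathbb ED\le cp(\sqrt H+H)$. Since $D$ is translation invariant, for every $\mu\in\mathbb R^p$ and every law $\nu$,

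$$|\mathbb E_\nu F-G(\mu)|\le cL\,\omega\big(\mathrm{KL}(\nu|\mathcal N(\mu,I_p))/p\big),\qquad G(\mu):=\mathbb E_{\mathcal N(\mu,I_p)}F. \tag{10}$$

In particular, $|G(\mu)-G(\mu')|\le cL\,\omega(\|\mu-\mu'\|^2/(2p))$.

*General covariance.* Let $M=(\Sigma-I_p)^{1/2}$. Give $(\xi,\xi')$ the density $\frac{d\nu}{d\gamma}(\xi+M\xi')$ with respect to $\mathcal N(0,I_{2p})$. Then $\xi+M\xi'$ has law $\nu$, and the joint relative entropy is $pH$. Apply (10) conditionally on $\xi'$. The chain rule and the concavity of $\omega$ give

$$|\mathbb E_\nu F-\mathbb EG(M\xi')|\le cL\,\omega(H).$$

The law of $\xi'$ has relative entropy at most $pH$. By Talagrand's inequality, it can be coupled with a standard Gaussian $\xi''$ so that $\mathbb E\|M(\xi'-\xi'')\|^2\le2\kappa pH$. Hence

$$|\mathbb EG(M\xi')-\mathbb EG(M\xi'')|\le cL\,\omega(\kappa H).$$

Since $\mathbb EG(M\xi'')=\mathbb E_\gamma F$, the lemma follows. ∎

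### C.2 Proof of Theorem 7

Both $F$ and $\mathrm{vr}(\widehat C)$ lie in $[Q-2\tau,Q+2\tau]$, so (2) proves the theorem when $\rho\ge4\tau$. Assume $\rho<4\tau$. For large $c_0$, this forces $t\le1/12$.

Choose the origin and the unit of length so that $\hat m=0$, $Q=1$ and $\tau=t$. Write

$$\gamma=\mathcal N(0,\Gamma/p),\quad\bar F=\mathbb E_\gamma F,\quad Z=|F-\bar F|,\quad E_0=\kappa^{1/3}t^{4/3},\quad\rho_1=\rho/4,$$

and $u_y=\hat f_y(X_{n+1})$. For large $c_0$, we have $\max(6t^2,2/p)\le\rho_1<t$.

*Step 1: concentration.* If $y$ and $y'$ differ in $j$ coordinates, then $\ell(y,\cdot)-\ell(y',\cdot)$ is $2\sqrt{j/p}$-Lipschitz. Lemma 1 gives

$$\|\hat f_y-\hat f_{y'}\|_{\mathcal H}\le2t\sqrt{j/p}.$$

This bounds both $|q(y)-q(y')|$ and $\|u_y-u_{y'}\|_\Gamma$. The map $y\mapsto y/\max(1,\|y\|_\Gamma)$ is the projection onto $\mathcal E(1)$, so it is 1-Lipschitz for $\|\cdot\|_\Gamma$. Since $\|u_y\|_\Gamma\le t$,

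$$|F(y)-F(y')|\le4t\sqrt{j/p}+t\|y-y'\|_\Gamma .$$

Let $\mu_{\min}$ be the smallest eigenvalue of $\Gamma$. In the variable $\sqrt{p/\mu_{\min}}\,y$, Lemma 10 applies with $L=5t$. The oscillation of $F$ is at most $4t$, so the conclusion improves to $|\mathbb E_\nu F-\bar F|\le ct(\kappa H)^{1/4}$. By (9),

$$\log\mathbb E_\gamma e^{\pm20p(F-\bar F)}\le p\sup_{H\ge0}\{ct(\kappa H)^{1/4}-H\}\le cpE_0 .$$

Therefore

$$\mathbb E_\gamma e^{20pZ}\le2e^{cpE_0}. \tag{11}$$

*Step 2: the boundary.* We claim that

$$\|y\|_\Gamma\le F(y)-3t^2\ \Longrightarrow\ y\in\widehat C\ \Longrightarrow\ \|y\|_\Gamma\le F(y)+3t^2. \tag{12}$$

If $\|y\|_\Gamma\le1-2t$, this follows from (2) and $F\ge1-2t$. Otherwise $\|y\|_\Gamma\ge1/2$, and

$$0\le\|y-u_y\|_\Gamma-\|y\|_\Gamma+\frac{\langle y,u_y\rangle_\Gamma}{\|y\|_\Gamma}\le\frac{\|u_y\|_\Gamma^2}{2\|y\|_\Gamma}\le t^2 .$$

Dividing the inner product by $\max(1,\|y\|_\Gamma)$ instead of $\|y\|_\Gamma$ changes that term by at most $2t^2$. This proves (12).

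*Step 3: volume.* Measure volumes in units of $\mathcal V(\mathcal E(1))$. By Stirling's formula, the density of volume with respect to $\gamma$ is

$$(p/2)!\,(2e/p)^{p/2}\,e^{p(\|y\|_\Gamma^2-1)/2}\le3\sqrt p\;e^{p(\|y\|_\Gamma^2-1)/2}.$$

Let

$$\mathcal D=\big(\widehat C\setminus\mathcal E(\bar F+\rho_1)\big)\cup\big(\mathcal E(\bar F-\rho_1)\setminus\widehat C\big).$$

By (2) and (12), every $y\in\mathcal D$ satisfies

$$\big|\|y\|_\Gamma-1\big|\le2t,\qquad Z\ge\rho_1/2,\qquad\|y\|_\Gamma\le\bar F+Z+3t^2 .$$

Consequently, on $\mathcal D$,

$$\tfrac12(\|y\|_\Gamma^2-1)\le\log\|y\|_\Gamma+6t^2\le\log\bar F+2Z+12t^2 .$$

Use (11), $t^2\le E_0$ and $\bar F^p\le e^{2p\rho_1}(\bar F-\rho_1)^p$. For large $c_0$, we obtain

$$\begin{aligned}\mathcal V(\mathcal D)&\le3\sqrt p\,\bar F^p\,e^{12pt^2-9p\rho_1}\,\mathbb E_\gamma e^{20pZ}\\&\le6\sqrt p\;e^{cpE_0-7p\rho_1}(\bar F-\rho_1)^p\le\frac\delta2(\bar F-\rho_1)^p .\end{aligned}$$

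It follows that $\frac12(\bar F-\rho_1)^p\le\mathcal V(\widehat C)\le2(\bar F+\rho_1)^p$. Hence $\mathcal V(\mathcal D)\le\delta\mathcal V(\widehat C)$ and

$$|\mathrm{vr}(\widehat C)-\bar F|\le\rho_1+2/p\le2\rho_1 .$$

Finally, (11) and Markov's inequality give $|\widehat R-\bar F|\le\rho_1$ with probability at least $1-\delta$. Both claims hold on this event. ∎

### C.3 Proof of Theorem 8

Take $\tau=1$, $Q=1/t$ and a rational $b\in[t^{1/3}/5,\ t^{1/3}/4]$. Below, $o(b)$ refers to the limit $t\to0$, uniformly in the formula. For example, $\sqrt t=o(b)$.

Take $P$ from Lemma 2, with $\epsilon_0=10^{-4}$. Let $L=\lceil1/t\rceil^2$ and $p=NL$, so that $Q\log(p)/p=o(b)$. For $\zeta\in\mathbb R^N$, let $\tilde\zeta\in\mathbb R^p$ repeat each coordinate $L$ times. Define

$$\mathcal P=\Big\{\Big(\frac z{\sqrt p},s\Big):\ |s|\le b,\ \ \|z\|_\infty\le\tfrac12+bs,\ \ \|2z-\tilde\zeta\|_1\le p\ \text{ for some }\zeta\in P\Big\}.$$

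With extra variables $\theta_l$, the last constraint reads $|2z_l-\tilde\zeta_l|\le\theta_l+\frac12$ and $\sum_l\theta_l\le p/2$. So $\mathcal P$ is a lifted polytope of polynomial size. Apply Lemma 3 with $\eta=t$.

*Step 1: response to a sign vector.* For $g\in\{\pm1\}^p$, let $(z^g/\sqrt p,s^g)$ minimize

$$\Psi^g=\frac{\|z\|^2}{2p}+\frac{s^2}2-\frac{\langle g,z\rangle}p$$

over $\mathcal P$, and put $h(g)=\max_{\zeta\in P}\langle g,\tilde\zeta\rangle/p$.

The $\ell^1$ constraint gives $a:=\langle g,z\rangle/p\le(1+h(g))/2$. Hence, on $\mathcal P$,

$$\Psi^g\ge\tfrac12a^2-a+\tfrac12s^2\ge-\tfrac38-\tfrac14h(g)+\tfrac12s^2 .$$

The point $z=g/2$, $s=0$ is feasible and has value $-3/8$. Therefore

$$|s^g|\le\sqrt{h(g)/2}. \tag{13}$$

Now suppose that $\langle g,\tilde g^*\rangle\ge b^2p$ for some $g^*\in P\cap\{\pm1\}^N$. We claim that

$$z^g=(\tfrac12+bs^g)\,g,\qquad s^g=\frac b{2(1+b^2)}. \tag{14}$$

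This point minimizes $\Psi^g$ when the $\ell^1$ constraint is dropped. It also satisfies that constraint, because

$$\|2z^g-\tilde g^*\|_1=p(1+2bs^g)-\langle g,\tilde g^*\rangle\le p .$$

*Step 2: a reference body.* Let $a_0=(\frac12+b^2)/\sqrt p$ and $\mathcal Z=[-a_0,a_0]^p$. This cube contains every $u_y$ and lies in the unit ball. For $R\ge Q$, let

$$T(R)=\{y:\mathrm{dist}(y,\mathcal Z)\le R\},\qquad v(R)=\mathrm{vr}(T(R))\le R+1 .$$

For $R'\ge R$, the Brunn–Minkowski inequality gives $v(R')\ge v(R)+R'-R$. We also have $T(R')\subseteq(R'/R)T(R)$. Under the uniform law on $T(R)$, the sign vector of $y$ is uniform and independent of $(|y_l|)_l$.

Let $J(y)=\#\{l:|y_l|\le a_0\}$, and let $V_j$ be the volume of the unit ball of $\mathbb R^j$. Then

$$\mathcal V(T(R)\cap\{J=j\})=\binom pj(2a_0)^j\,V_{p-j}R^{p-j}. \tag{15}$$

Since $V_{i-1}/V_i\le\sqrt i$, the ratio of this term to the term $j=0$ is at most $(2ept/j)^j$. This is at most $e^{-j}$ when $j\ge16pt$. Call $y$ *regular* if $J(y)\le16pt$. The irregular points thus fill at most a fraction $2e^{-16pt}$ of $T(R)$.

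Let $g=\mathrm{sign}(y)$, which is defined for almost every $y$. On $\mathcal Z$, the function $u\mapsto\ell(y,u)+\langle g,u\rangle/\sqrt p$ is $2\sqrt{J(y)/p}$-Lipschitz. By Lemmas 1 and 3, every regular $y$ satisfies

$$\|(u_y,s_y)-(z^g/\sqrt p,s^g)\|\le8\sqrt t+t=o(b). \tag{16}$$

Set $v_0=v(Q+b/10)$.

*Step 3: unsatisfiable case.* We always have $\widehat C\subseteq T(Q+b)$. If $y\in\widehat C$ is regular and $h(g)\le b^2/200$, then (13) and (16) give $|s_y|\le b/10$ for small $t$. Hence $y\in T(Q+b/10)$.

For uniform $g$, let $G\in\mathbb R^N$ collect its sums over the $N$ blocks. Then $h(g)\le\epsilon_0\sqrt N\|G\|/p$. The $G_i$ are independent sums of $L$ random signs, so $\mathbb Ee^{G_i^2/(4L)}\le\sqrt2$. Markov's inequality gives

$$\mathbb P\big(h(g)>b^2/200\big)\le2^{N/2}e^{-625pb^4}\le2^{N/2}e^{-5ptb}.$$

The remaining part of $\widehat C$ therefore has volume at most

$$\big(2^{N/2}e^{-5ptb}+2e^{-16pt}\big)\,e^{ptb}\,\mathcal V(T(Q))\le\mathcal V(T(Q)),$$

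where we used $Ltb\ge1$ for small $t$. Thus $\mathrm{vr}(\widehat C)\le2^{1/p}v_0\le v_0+o(b)$.

*Step 4: satisfiable case.* Fix $g^*\in P\cap\{\pm1\}^N$. Let $y\in T(Q+0.45b)$ be regular, with $\langle g,\tilde g^*\rangle\ge b^2p$. By (14) and (16), $q(y)\ge Q+b/2-o(b)$.

The projection of $y$ onto $\mathcal Z$ is within $4\sqrt t$ of $a_0g$, which is within $b^2$ of $z^g/\sqrt p$. So $\|y-u_y\|\le Q+0.45b+o(b)$, and $y\in\widehat C$ for small $t$.

If $h$ is a possible value of the mean of $p$ random signs, the entropy bound on binomial coefficients shows that it has probability at least $e^{-ph^2}/(p+1)$. The points $y$ above therefore fill a fraction at least

$$\frac{1}{2(p+1)}\,e^{-p(b^2+2/p)^2}$$

of $T(Q+0.45b)$. Since $Qb^4\le b/64$,

$$\mathrm{vr}(\widehat C)\ge v(Q+0.45b)-\frac b{64}-o(b)\ge v_0+0.3\,b$$

for small $t$.

*Conclusion.* Summing (15) over $j$, we can compute in polynomial time a rational $r\in[v_0+b/100,\ v_0+b/20]$. For small $t$, the unsatisfiable case gives $\mathrm{vr}(\widehat C)\le r$. The satisfiable case gives $\mathrm{vr}(\widehat C)\ge r+b/4\ge r+t^{1/3}/20$. ∎
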